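# Closed-Loop Target Tracking by the Derivative-Free SUSD Algorithm: A Barrier Argument for Global Input-to-State Stability of Flat Formations

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the Speeding-Up and Slowing-Down (SUSD) algorithm, each agent moves along a principal direction of the swarm at a speed proportional to its own reading of an objective function. The existing tracking theorem is local, neglects the curvature of the objective, and assumes that the swarm points downhill at all times. We prove tracking estimates for the exact closed loop, for small rigid formations that start near their desired shape and have a well-defined search direction. Suppose that the objective has bounded second derivatives, satisfies a strong star-convexity condition, and has minimum value $-a$. Suppose also that the target starts in front of the swarm and that its speed bound is below $k_1a$, where $k_1$ is the SUSD gain. Then the objective at the swarm center decays exponentially, up to a term linear in the target speed and a term quadratic in the formation size. For flat formations on complete graphs, one choice of gains works from every initial distance, and the threshold $k_1a$ cannot be raised. For other formations, including flat ones on sparse graphs, the formation gain must be large enough for the initial distance. A local version needs no convexity.

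## I. INTRODUCTION

A swarm that measures only a scalar quantity, such as the range to a target, can follow the target by pooling its readings into a gradient estimate [1], [2]. In particular, [1] proves tracking bounds for time-varying Polyak–Łojasiewicz objectives when neighbors exchange measurements. The SUSD strategy [3], [4], [5] needs no such exchange. Differences in speed rotate the formation, and the rotation steers it downhill. In [6], the strategy is extended to source seeking and level curve tracking with locally computed directions, and is analyzed by singular perturbation.

Al-Abri, Lin, Nelson and Zhang [7] apply SUSD to a moving target in any dimension. Their main result, [7, Theorem 5.3], states that the objective value at the swarm center is locally input-to-state stable. It assumes a complete graph and discards the Taylor remainder of the objective. It also assumes that, along the whole trajectory, the gradient stays away from zero and the search direction is a descent direction.

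These last two hypotheses are not automatic. For the squared-distance objective of [7], a swarm aimed exactly at a stationary target can escape to infinity in finite time (Section VI). A closed-loop theorem must therefore identify when the swarm keeps a useful heading.

We keep the control law of [7] and study small rigid formations that start near their desired shape. Our contributions are:

**i)** a global tracking estimate for flat formations on complete graphs (Theorem 5.3(b)). It holds for strongly star-convex objectives with a sufficiently negative minimum, under one sign condition on the initial heading. No hypothesis is placed on the swarm's trajectory.

**ii)** the same estimate on any bounded set of initial distances, with a large formation gain, for rigid formations whose agents agree on the search direction at the desired shape (Theorem 5.3(a)). The graph need not be complete.

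**iii)** a local estimate near a regular zero level set, without convexity and again with a large formation gain (Theorem 5.5). Alignment with the negative gradient becomes a conclusion.

**iv)** a proof that the speed threshold in i) cannot be raised for any objective in the class (Theorem 6.1).

The main new tool is a barrier. The signed distance from the swarm's hyperplane to the target obeys a linear equation with the same coefficient as the objective value, but with positive forcing. The ratio of the two quantities therefore contracts.

Several ingredients come from earlier work. Local principal directions and motion relative to a chosen level are used in [6]. Reinhardt and Miskin [8] relate two-wheeled robots with field-proportional speeds to light rays, and observe that in the field $\|r\|$ a robot cannot switch between heading toward and away from the origin. We use the body frame of Eckart [9], and our large-gain reduction is in the spirit of [10].

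Sections II and III describe the model. Section IV states the reduced dynamics, which are proved in Section VIII. Section V contains the convergence results, Section VI treats examples and sharpness, and Section VII concludes.

## II. PROBLEM FORMULATION

Consider $M\ge d\ge2$ agents with positions $r_i\in\mathbb R^d$ and velocities $\dot r_i=u_i$. Agent $i$ senses $r_j-r_i$ for its neighbors $j\in\mathcal N_i$ in a fixed undirected graph $\mathcal G$. Let $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. We write $\operatorname{avg}$ for the average over all agents, and $r_c=\operatorname{avg}r_i$.

The desired formation has a shape $p=(p_1,\dots,p_M)$, with $\operatorname{avg}p_i=0$ and $\operatorname{avg}\|p_i\|^2=1$, and a size $\rho\in(0,1]$. The desired distances are $d_{ij}=\rho\|p_i-p_j\|$. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\Lambda=\operatorname{avg}p_ip_i^\top$. The formation is *flat* if $\lambda_1=0$, that is, if it lies in a hyperplane.

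*Assumption 2.1:* The framework $(\mathcal G,p)$ is rigid: every configuration near $p$ with the same edge lengths is congruent to $p$.

*Assumption 2.2:* The eigenvalue $\lambda_1$ is simple, with unit eigenvector $n_*$. For each $i$, the covariance of $\{p_j:j\in\bar{\mathcal N}_i\}$ also has a simple smallest eigenvalue with eigenvector $n_*$.

On a complete graph, these two assumptions say only that $\lambda_1<\lambda_2$, which the eigenvector dynamics of [7] also require. They hold on sparse graphs as well. Take a flat $p$ in which every $d$ consecutive points are affinely independent, and join $i$ to $j$ when $0<|i-j|\le d$. Each agent after the first $d$ is then determined by its distances to the preceding $d$, and each neighborhood spans the hyperplane.

*Assumption 2.3:* The target position $r_0(t)$ is Lipschitz, and its velocity $u_0$ satisfies $\|u_0\|_\infty\le\bar s$.

We use the notation
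$$e=r_c-r_0,\qquad g=\sqrt{1+\|e\|^2},\qquad x_i=\frac{r_i-r_c}{\rho},\qquad \tau=\frac{\lambda_1}{\lambda_1+\lambda_2}<\frac12 .$$
The shape error $D$ is the Euclidean distance from $x=(x_i)$ to $\{Qp:Q\in O(d)\}$.

## III. THE FRAMEWORK

### A. Mapping of Target Information

Agent $i$ reads $z_i=z(r_i,r_0)$. Let $\nabla$ denote the gradient in the first argument, and let a subscript $c$ denote evaluation at $(r_c,r_0)$.

*Assumption 3.1:* The function $z$ is $C^2$, with $\|\partial_r^2z\|\le L$ and $\|\partial_r\partial_{r_0}z\|\le L$.

*Assumption 3.2:* There are $a\in\mathbb R$ and $m>0$ such that, for all $r$ and $r_0$, we have $z(r_0,r_0)=-a$, $\nabla z(r_0,r_0)=0$, and
$$\langle\nabla z,r-r_0\rangle-\tau\|\nabla z\|\,\|r-r_0\|\ \ge\ z+a+\tfrac m2\|r-r_0\|^2. \tag{1}$$

For flat formations $\tau=0$, and (1) is strong star-convexity, also called quasi-strong convexity [11]. It then holds for every strongly convex function minimized at $r_0$, and for many nonconvex ones. In general, an $m_0$-strongly convex function minimized at $r_0$ satisfies (1) with $m=m_0-2\tau L$ if this number is positive. Thus $z=\|r-r_0\|^2-a$ is admissible for *every* formation, with $m=2-4\tau$. The value $a$ is adjusted by subtracting a constant from the readings.

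Assumptions 3.1 and 3.2 imply
$$\tfrac m2\|e\|^2\le z_c+a\le\tfrac L2\|e\|^2,\qquad \|\nabla z_c\|\le L\|e\|,\qquad\|\partial_{r_0}z_c\|\le L\|e\|. \tag{2}$$
For the lower bound, put $\psi(t)=z(r_0+te,r_0)+a$ and note that (1) gives $(\psi/t)'\ge m\|e\|^2/2$. For the last bound, differentiating $z(r_0,r_0)=-a$ shows that $\partial_{r_0}z$ vanishes at $e=0$.

### B. The Derivative-Free SUSD Algorithm

Let $v_{1,i}$ be a unit eigenvector for the smallest eigenvalue of the covariance of $\{r_j:j\in\bar{\mathcal N}_i\}$. With gains $k_1,k_2>0$, the control law is
$$u_i=k_1z_iv_{1,i}+k_2\sum_{j\in\mathcal N_i}\big(\|r_j-r_i\|^2-d_{ij}^2\big)(r_j-r_i). \tag{3}$$
The signs are consistent at the start, meaning that $\langle v_{1,i}(0),v_{1,j}(0)\rangle>0$, and are then continued by continuity. On a complete graph all $v_{1,i}$ equal one vector $v_1$, and (3) is exactly the law of [7].

We say that the target *starts in front* if
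$$\langle r_0(0)-r_c(0),\,v_{1,1}(0)\rangle\ge0. \tag{4}$$
At least one of the two common choices of sign satisfies (4).

## IV. THE OPTIMIZATION DYNAMICS

Set $\kappa=k_2\rho^2$ and $w_{ij}=\|x_i-x_j\|^2-\|p_i-p_j\|^2$. Let $V=\frac14\sum w_{ij}^2$, summed over the edges, and $W=\sqrt V$. The formation force is $f_i=-\nabla_{x_i}V=\sum_{j\in\mathcal N_i}w_{ij}(x_j-x_i)$. Since $\sum_if_i=0$, the closed loop is
$$\dot r_c=k_1\operatorname{avg}(z_jv_{1,j}),\qquad \dot x_i=F_i+\kappa f_i,\qquad F_i=\frac{k_1}{\rho}\big(z_iv_{1,i}-\operatorname{avg}(z_jv_{1,j})\big). \tag{5}$$

Throughout, $c$, $C$ and the constants in $O(\cdot)$ may depend on $\mathcal G$, $p$, $k_1$ and the constants in the assumptions. In statements where $\kappa$ is fixed, they may also depend on $\kappa$. They never depend on $\rho$, $e(0)$ or time. Differential inequalities hold almost everywhere.

We approximate (5) by the following relations, for a unit vector $n(t)$, a locally Lipschitz vector $\tilde n(t)$, and a symmetric matrix $0\preceq E(t)\preceq\tau P$, where $P=I-nn^\top$:
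$$\|\dot r_c-k_1z_cn\|\le k_1L\rho^2,\qquad\|\tilde n-n\|\le\eta,\qquad\|\dot{\tilde n}+k_1(P-E)\nabla z_c\|\le\eta g. \tag{6}$$
We also put
$$h=k_1\langle\nabla z_c,n\rangle .$$

**Theorem 4.1:** Let Assumptions 2.1–2.3 and 3.1 hold. There is $C_0\ge1$ such that, for every $A>0$ and $\rho\in(0,1]$, there are $\delta,K>0$ with the following property. If $k_2\ge K$ and $D(0)\le\delta$, then as long as $|z_c|+\|\nabla z_c\|\le A$:

- the solution exists, the eigenvalues defining the $v_{1,i}$ stay simple, and $D\le\rho$;
- (6) holds with $\eta=C_0\rho$, even with $g$ replaced by $1$;
- $\|v_{1,i}-n\|\le\eta$ for all $i$, and $\tilde n(0)=v_{1,1}(0)$.

For flat formations we need estimates that are uniform in the distance to the target. Define the thickness $b=(\operatorname{avg}\langle x_i,v_1\rangle^2)^{1/2}$.

**Theorem 4.2:** Let the graph be complete and the formation flat. Let Assumptions 2.2, 2.3, 3.1 and 3.2 hold, and fix $\kappa>0$. There are $W_0,c>0$ and $C_2\ge1$ such that, while $W\le W_0$, the eigenvalue defining $v_1$ is simple, (6) holds with $n=\tilde n=v_1$, $E=0$ and $\eta=C_2(\rho+W)$, and
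$$\dot b\le(h+C_2W)\,b+C_2\rho,\qquad \dot W\le-cW+C_2\,g\,b. \tag{7}$$

Both theorems are proved in Section VIII.

## V. CONVERGENCE ANALYSIS

We first show that a flat formation keeps its shape if the swarm descends on average. We then prove descent on average from the barrier. Finally, we close the loop. The descent property is that, for all $0\le t'\le t<T$,
$$g(t)\le C_1g(t'),\qquad\int_{t'}^th\le C_1-\gamma\int_{t'}^tg. \tag{8}$$

### A. Convergence Analysis of the Formation

**Theorem 5.1:** In the setting of Theorem 4.2, suppose that (8) holds and that $W\le\min\{W_0,\gamma/(2C_2)\}$ on $[0,T)$. Then $W(t)\le C(D(0)+\rho)$ on $[0,T)$, where $C$ may also depend on $C_1$ and $\gamma$.

*Proof:* Let $\Psi(t',t)=\exp(-\frac\gamma2\int_{t'}^tg)$. Since $g\ge1$, the first inequality of (7) and the second of (8) give
$$b(t)\le Cb(0)\Psi(0,t)+C\rho\int_0^t\Psi(t',t)\,dt'.$$
Multiply by $g(t)$, and use $g(t)\le C_1g(t')$ and $\int_0^tg(t')\Psi(t',t)\,dt'\le2/\gamma$. This yields
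$$g(t)b(t)\le Cb(0)\,g(t)\Psi(0,t)+C\rho .$$
The integral of $g(t)\Psi(0,t)$ is at most $2/\gamma$. The second inequality of (7) therefore gives $W(t)\le W(0)+C(b(0)+\rho)$. Finally, $W(0)\le CD(0)$. Also $b(0)\le D(0)$, because $v_1$ minimizes the variance and $p$ is flat. ■

### B. Convergence Analysis of SUSD

Let $\sigma=-\langle e,\tilde n\rangle$. Up to the error in $\tilde n$, this is the signed distance to the target from the hyperplane through $r_c$ normal to the heading. Put
$$\Delta=k_1a-\bar s,\qquad\hat s=\|u_0\|_\infty+k_1L\rho^2.$$

**Theorem 5.2:** Let Assumptions 2.3, 3.1 and 3.2 hold, with $\Delta>0$. There are $\eta_0\in(0,1]$ and $\gamma,C_1,C>0$, depending only on $k_1,a,m,L,\bar s$, with the following property. If (6) holds on $[0,T)$ with $\rho\le\eta\le\eta_0$, and $\sigma(0)\ge0$, then $\sigma>0$ on $(0,T)$, property (8) holds, and
$$|z_c(t)|\le C\big(\exp(-\gamma t)\,|z_c(0)|+\|u_0\|_\infty+\rho^2\big). \tag{9}$$

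*Proof:* By (2), $|z_c|\le Cg^2$ and $|h|\le Cg$. By (2) and (6),
$$|\dot z_c-hz_c|\le L\|e\|\hat s. \tag{10}$$

*The barrier.* From (6),
$$-\langle\dot e,\tilde n\rangle=-k_1z_c+\langle u_0,n\rangle+O(\eta g^2),$$
$$-\langle e,\dot{\tilde n}\rangle=k_1\langle e,(I-E)\nabla z_c\rangle-\langle e,n\rangle h+O(\eta g^2).$$
Since $-\langle e,n\rangle h=\sigma h+O(\eta g^2)$, adding these gives
$$\dot\sigma=h\sigma+B,\qquad B=k_1\big(\langle e,(I-E)\nabla z_c\rangle-z_c\big)+\langle u_0,n\rangle+O(\eta g^2). \tag{11}$$
By (1) and $\|E\|\le\tau$, we have $B\ge\Delta+\frac{k_1m}2\|e\|^2-C\eta g^2$. Hence, for $\eta_0$ small enough,
$$B\ge\tfrac12\Big(\Delta+\tfrac{k_1m}{2}\|e\|^2\Big)\ge2\beta g^2,\qquad\beta=\tfrac14\min\{\Delta,k_1m/2\}. \tag{12}$$
Equation (11) is linear in $\sigma$ with positive forcing, so $\sigma>0$ for $t>0$.

*A weight comparable to $g$.* We have $|\dot g|\le\|\dot e\|\le Cg^2$, so $|\dot g-hg|\le Cg^2$. Choose $\epsilon\in(0,1]$ with $\epsilon|\dot g-hg|\le\beta g^2$, and let $\Phi=\sigma+\epsilon g$. Then $\epsilon g\le\Phi\le3g$ and
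$$\dot\Phi\ge h\Phi+\beta g^2\ge(h+\gamma g)\Phi,\qquad\gamma=\beta/3. \tag{13}$$

*Contraction.* Let $q=|z_c|/\Phi$. The terms containing $h$ in (10) and (13) cancel, leaving $\dot q\le-\gamma q+L\hat s/\epsilon$. Therefore
$$q(t)\le\exp(-\gamma(t-t'))\,q(t')+C\hat s. \tag{14}$$
By (2), $q\le Cg$. Also $g^2\le C(1+|z_c|)\le C(1+gq)$, so $g\le C(1+q)$. Since $\hat s\le\bar s+k_1L$, these two bounds and (14) give $g(t)\le Cg(t')$. Integrating (13) now gives
$$\int_{t'}^t(h+\gamma g)\le\log\frac{\Phi(t)}{\Phi(t')}\le C,$$
which proves (8).

Finally, $|z_c|=\Phi q\le C(q+q^2)$. From $q\le Cg$ and $q\le|z_c|/(\epsilon g)$ we get $q(0)+q(0)^2\le C|z_c(0)|$. Substituting (14) with $t'=0$ proves (9). ■

### C. Convergence of the Tracking

The following is our main result.

**Theorem 5.3:** Let Assumptions 2.1–2.3, 3.1 and 3.2 hold, let $k_1a>\bar s$, and let the target start in front. Consider the statement:

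> (T) The solution of (3) exists for all $t\ge0$, the eigenvalues defining the $v_{1,i}$ stay simple, and
> $$|z_c(t)|\le C\big(\exp(-\gamma t)\,|z_c(0)|+\|u_0\|_\infty+\rho^2\big),$$
> $$\|e(t)\|\le C(1+\|e(0)\|),\qquad W(t)\le C(D(0)+\rho).$$

**(a)** There are $\rho_0,C,\gamma>0$ such that, for every $\rho\le\rho_0$ and $R>0$, there are $\delta,K>0$ for which (T) holds whenever $k_2\ge K$, $D(0)\le\delta$ and $\|e(0)\|\le R$.

**(b)** Suppose that the graph is complete and the formation is flat. For every $\kappa>0$ there are $\rho_0,\delta,C,\gamma>0$ such that (T) holds whenever $\rho\le\rho_0$, $k_2=\kappa/\rho^2$ and $D(0)\le\delta$, **for every** $e(0)\in\mathbb R^d$.

*Proof:* Take $\eta_0,\gamma,C_1$ from Theorem 5.2. In both cases $\tilde n(0)=v_{1,1}(0)$, so (4) gives $\sigma(0)\ge0$.

(a) Let $\rho_0=\eta_0/C_0$ and $G=C_1(1+R)+1$. By (2), there is $A$ such that $|z_c|+\|\nabla z_c\|\le A$ whenever $g\le G$. Take $\delta$ and $K$ from Theorem 4.1. On the maximal interval where $g<G$, Theorems 4.1 and 5.2 apply, and they give $g\le C_1g(0)\le G-1$. This interval is therefore $[0,\infty)$. The estimates follow from (8), (9) and $W\le CD\le C\rho$.

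(b) Choose a positive $W_1\le\min\{W_0,\gamma/(2C_2),\eta_0/(2C_2)\}$, and require $\rho_0\le\eta_0/(2C_2)$. Consider the maximal interval on which the solution exists and $W<W_1$. There, Theorem 4.2 gives (6) with $\eta=\eta_0$. Theorem 5.2 then gives (8) and (9), and Theorem 5.1 gives $W\le C(\delta+\rho_0)$.

Reduce $\delta$ and $\rho_0$ so that this bound, and $W(0)$, are below $W_1/2$. This choice does not involve $e(0)$. Since $e$ is bounded by (8), the interval is $[0,\infty)$. ■

The swarm thus approaches a neighborhood of the zero level set around the target. Choosing $a$ of the order of $\bar s/k_1$ makes it nearly optimal.

**Corollary 5.4:** In either case of Theorem 5.3, let $a=2\bar s/k_1>0$ and $k_1L\rho^2\le\bar s$. Then
$$\limsup_{t\to\infty}\Big(z_c-\min_rz\Big)\le\Big(4+\frac{64L^2}{m^2}\Big)\frac{\bar s}{k_1}.$$

*Proof:* Here $\Delta=\bar s$ and $\hat s\le2\bar s$. By (12), $B\ge\omega\|e\|$ with $\omega^2=\bar sk_1m/2$. For $t>0$, let $y=|z_c|/\sigma$. Equations (10) and (11) give
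$$\dot y\le-\frac B\sigma\Big(y-\frac{L\hat s}{\omega}\Big).$$
Since $\sigma\le2\|e\|$, we have $B/\sigma\ge\omega/2$. Hence $\limsup y^2\le L^2\hat s^2/\omega^2\le8L^2\bar s/(k_1m)$.

By (2), the gap $Z=z_c+a$ satisfies
$$Z\le a+2y\sqrt{2Z/m}\le a+Z/2+4y^2/m .$$
Thus $Z\le2a+8y^2/m$, and the claim follows. ■

For comparison, the proof of [7, Theorem 5.3] gives a bound on $|z_c|$ of order $\sqrt{\bar s/k_1}$.

We next drop Assumption 3.2 and use a gradient bound, as in [7]. Let $N=\nabla z_c/\|\nabla z_c\|$ and $\theta=1+\langle N,v_{1,1}\rangle$. In [7] it is assumed that $\theta<1$ for all time. We only keep $\theta(0)$ away from its largest value $2$.

**Theorem 5.5:** Let Assumptions 2.1–2.3 and 3.1 hold. Suppose that there are $\mu,A,z_*>0$ such that $\mu\le\|\nabla z\|\le A$ and $\|\partial_{r_0}z\|\le A$ wherever $|z|\le z_*$. Fix $\theta_0\in[1,2)$.

Then there are $\epsilon_0,C,T_0>0$ such that, for every $\rho\le\epsilon_0$, there are $\delta,K>0$ with the following property. If
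$$k_2\ge K,\quad D(0)\le\delta,\quad|z_c(0)|\le\epsilon_0,\quad\|u_0\|_\infty\le\epsilon_0,\quad\theta(0)\le\theta_0,$$
then the solution exists for all time, (9) holds with $\gamma=k_1\mu/2$, and $\theta(t)\le1/2$ for $t\ge T_0$.

*Proof:* Let $z_1\le z_*$, and work on the maximal interval where $|z_c|<z_1$. Theorem 4.1 applies there with the bound $A+z_*$. Put $\tilde\theta=1+\langle N,\tilde n\rangle$, so that $\tilde\theta(0)=\theta(0)$. We have
$$\|\dot N\|\le\frac L\mu\big(\|\dot r_c\|+\|u_0\|\big)\le C(z_1+\epsilon_0),$$
$$\langle N,(P-E)\nabla z_c\rangle\ge\frac\mu2\|PN\|^2,\qquad\|PN\|^2=\tilde\theta(2-\tilde\theta)+O(\rho).$$
Using (6) with $g$ replaced by $1$,
$$\dot{\tilde\theta}\le-\frac{k_1\mu}2\tilde\theta(2-\tilde\theta)+C(z_1+\epsilon_0).$$

Let $c_1=\frac{k_1\mu}4\min\{\theta_0(2-\theta_0),\frac7{16}\}$. Take $z_1$ and $\epsilon_0$ so small that $C(z_1+\epsilon_0)\le c_1$ and $\eta\le1/8$. Then $\dot{\tilde\theta}\le-c_1$ whenever $\tilde\theta\in[1/4,\theta_0]$. Hence $\tilde\theta\le1/4$ for $t\ge T_0=2/c_1$.

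For these times, $\theta\le1/2$ and $h\le-k_1\mu/2$. Before $T_0$, we have $h\le k_1A$. Since $|\dot z_c-hz_c|\le A\hat s$, variation of constants gives (9), with $C$ independent of $z_1$ and $\epsilon_0$. Reduce $\epsilon_0$ so that the right side of (9) is below $z_1/2$. The interval is then $[0,\infty)$. ■

## VI. EXAMPLES AND SHARPNESS

### A. An Exactly Solvable Swarm

Let $M=d$ agents form a regular simplex on a complete graph, with $z=\|r-r_0\|^2-a$. Place the target on the axis of the simplex, so that $e=\ell v_1$, and let $u_0=-sv_1$ with $s\ge0$. All readings equal $\ell^2+\rho^2-a$. The formation therefore translates, and for every $k_2$,
$$\dot\ell=k_1(\ell^2+\rho^2-a)+s .$$
This equation has three consequences.

1) If $s\ge k_1a$, then $\ell$ reaches $+\infty$ in finite time from every initial value. This includes $a=s=0$ and $\ell(0)<0$, which is the distance objective of [7] with a stationary target and perfect initial alignment. The trajectory hypotheses of [7, Theorem 5.3] fail along this solution.

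2) If $s<k_1a$ but $\ell(0)$ is large and positive, the swarm still escapes. Condition (4) cannot simply be dropped.

3) If $s<k_1(a-\rho^2)$ and $\ell(0)\le0$, then $z_c\to-s/k_1-\rho^2$. Both residual terms in (T) have the correct order.

### B. The Speed Threshold

The threshold is not special to the quadratic objective.

**Theorem 6.1:** Let the graph be complete and the formation flat, and let Assumptions 2.2, 3.1 and 3.2 hold. Suppose that $\bar s>k_1\max\{a,0\}$, and put $R_0^2=2(\bar s-k_1a)/(k_1m)$.

For every $\kappa,R>0$ and all sufficiently small $\rho$, there is a target path of speed at most $\bar s$ and a solution with $k_2=\kappa/\rho^2$ such that $D(0)=0$, $\|e(0)\|\le R_0$, the target starts in front, and $\|e\|$ exceeds $R$ at some time. In particular, the conclusion of Theorem 5.3(b) fails.

*Proof:* Consider the limit system
$$\dot r_c=k_1z_cn,\qquad\dot n=-k_1P\nabla z_c, \tag{15}$$
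with $\sigma=-\langle e,n\rangle$. Start at $\|e\|=R+1$ with $n=-e/\|e\|$, and let the target move by $u_0=\bar se/\|e\|$. While $\sigma>0$,
$$\frac{d}{dt}\|e\|=-\frac{k_1z_c\sigma}{\|e\|}-\bar s\le k_1\max\{a,0\}-\bar s<0 .$$
Hence $\sigma$ reaches zero at a first finite time $T$.

Equation (11) holds for (15) with $E=0$ and no error term, and (1) gives $B>0$ when $\|e\|>R_0$. If $\|e(T)\|>R_0$, then $\dot\sigma>0$ near $T$, which is impossible. Thus $\|e(T)\|\le R_0$.

System (15) is invariant under $(r_c,n,r_0)(t)\mapsto(r_c,-n,r_0)(T-t)$. The reversed solution starts with $\sigma=0$ and $\|e\|\le R_0$, and it reaches $\|e\|=R+1$. Its target has speed $\bar s$.

Along the reversed solution, solve $\dot x_i=k_1\langle\nabla z_c,x_i\rangle n$, starting from a centered copy of $p$ in $n(0)^\perp$. Then $\frac d{dt}\langle x_i,n\rangle=h\langle x_i,n\rangle$, so every $x_i$ stays in $n^\perp$. The products $\langle x_i,x_j\rangle$ are therefore constant, which gives $f_i=0$ and $v_1=n$. We have obtained a solution of
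$$\dot r_c=k_1z_cv_1,\qquad\dot x_i=k_1\langle\nabla z_c,x_i\rangle v_1+\kappa f_i .$$
Near this solution the vector field is Lipschitz, and by Taylor's theorem it differs from (5) by $O(\rho)$. Continuous dependence on $[0,T]$, with the same initial data and target path, completes the proof. ■

## VII. CONCLUSION

For small formations and strongly star-convex objectives with a sufficiently negative minimum, a target that starts in front of a SUSD swarm is tracked for all time. For flat formations on complete graphs, the estimate is global in the distance and the speed threshold is sharp. All our results require the initial shape to be near the desired one, and outside the flat complete case they require a large formation gain. Whether non-flat formations admit gains that are independent of the initial distance remains open.

## VIII. PROOFS OF THE OPTIMIZATION DYNAMICS

Let $\bar z=\operatorname{avg}z_i$ and $\zeta_i=(z_i-\bar z)/\rho$. Whenever $\operatorname{avg}\|x_i\|^2\le2$, Taylor's theorem gives
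$$|\bar z-z_c|\le\tfrac12L\rho^2\operatorname{avg}\|x_i\|^2,\qquad\zeta_i=\langle\nabla z_c,x_i\rangle+O(\rho). \tag{16}$$

*Proof of Theorem 4.1:* After reflecting $p$ if necessary, $x(0)$ is near the orbit $\mathcal O=\{Qp:Q\in SO(d)\}$. Since $p$ spans at least $d-1$ dimensions, $SO(d)$ acts freely on this orbit. In a thin tube around $\mathcal O$, the nearest point $y=Qp$ and the rotation $Q$ are thus smooth functions of $x$.

Put $n=Qn_*$. By Assumption 2.2 and a suitable choice of the sign of $n_*$, the $v_{1,i}$ are smooth in the tube and $v_{1,i}=n+O(D)$. We work in the tube $D\le D_1$, where $D_1\le\rho$ is chosen last. We write $O_*$ when a constant may depend on $A$ and $\rho$, but not on $\kappa$ or $D_1$. In the tube, $\|F\|\le A'$ for some $A'=O_*(1)$ with $A'\ge1$.

*Step 1: the formation force.* The Łojasiewicz inequality [12] states that, near a zero of a real-analytic function $V\ge0$, we have $\|\nabla V\|\ge cV^\alpha$ for some $c>0$ and $\alpha\in(0,1)$. By rotation invariance, it holds on the whole tube if $D_1$ is small.

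Let $V_\kappa=(2A'/(c\kappa))^{1/\alpha}$, and note that $\kappa V_\kappa\to0$ as $\kappa\to\infty$. By rigidity, $V$ has a positive minimum on $\{D=D_1\}$. Choose $\delta<D_1$ and $K$ so that $V(0)$ and $V_\kappa$ are below both this minimum and $1$, and so that $\kappa V_\kappa\le1$.

By (5), $\dot V\le A'\|\nabla V\|-\kappa\|\nabla V\|^2$. If $V\ge V_\kappa$, then $\kappa\|\nabla V\|\ge2A'$, so
$$\dot V\le-\tfrac c2V^\alpha\,\kappa\|\nabla V\|.$$
Hence $V\le\max\{V(0),V_\kappa\}$, and $x$ never leaves the tube. The times with $V>V_\kappa$ form an initial interval, on which $\int\kappa\|\nabla V\|\le2/(c(1-\alpha))$.

Afterwards we use $2\kappa\dot V\le A'^2-\kappa^2\|\nabla V\|^2$. It gives $\int\kappa^2\|\nabla V\|^2\le A'^2+2$ on every interval of length at most one. By the Cauchy–Schwarz inequality,
$$\int_I\kappa\|\nabla V\|=O_*(1)\quad\text{for every interval }I\text{ of length at most one}. \tag{17}$$

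*Step 2: the rotation.* Write $u\wedge v=uv^\top-vu^\top$ and $\Omega=\dot QQ^\top$. The nearest-point condition says that $H=\operatorname{avg}x_iy_i^\top$ is symmetric, that is, $\operatorname{avg}(x_i\wedge y_i)=0$. Differentiating this identity and using $\sum_if_i\wedge x_i=0$ gives
$$H\Omega+\Omega H=\operatorname{avg}(F_i\wedge y_i)+\kappa\operatorname{avg}\big(f_i\wedge(y_i-x_i)\big).$$

Let $\Lambda_Q=Q\Lambda Q^\top$, so that $H=\Lambda_Q+O(D)$. By (16) and $\operatorname{avg}y_i=0$, the right side equals
$$k_1\,n\wedge\Lambda_Q\nabla z_c+O(\rho)+O_*\big(D(1+\kappa\|\nabla V\|)\big).$$
On skew matrices, the map $\Omega\mapsto\Lambda_Q\Omega+\Omega\Lambda_Q$ has eigenvalues $\lambda_j+\lambda_l\ge\lambda_2>0$, with $j\ne l$. Its inverse is therefore bounded, and replacing $H$ by $\Lambda_Q$ changes the inverse by $O(D)$.

If $\Lambda_Q\Omega+\Omega\Lambda_Q=n\wedge\varphi$, then applying both sides to $n$ gives $(\Lambda_Q+\lambda_1I)\Omega n=-P\varphi$. Define $E=\lambda_1(\Lambda_Q+\lambda_1I)^{-1}P$, with the inverse taken on $n^\perp$. Then $0\preceq E\preceq\tau P$, and since $\dot n=\Omega n$,
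$$\dot n=-k_1(P-E)\nabla z_c+O(\rho)+\varepsilon,\qquad\|\varepsilon\|=O_*\big(D_1(1+\kappa\|\nabla V\|)\big).$$

*Step 3: filtering the error.* Solve $\dot\chi=-\chi+\varepsilon$ with $\chi(0)=n(0)-v_{1,1}(0)$. By (17), $\|\chi\|=O_*(D_1)$. The vector $\tilde n=n-\chi$ starts at $v_{1,1}(0)$ and satisfies
$$\dot{\tilde n}=-k_1(P-E)\nabla z_c+O(\rho)+\chi .$$
By (5) and (16), we also have $\|\dot r_c-k_1z_cn\|\le\frac12k_1L\rho^2+O_*(D_1)$. Taking $D_1$ small enough in terms of $A$ and $\rho$ gives all the stated bounds. The velocities are bounded in the tube, so the solution continues. ■

*Proof of Theorem 4.2:* Let $n=v_1$, $\xi_i=\langle x_i,n\rangle$ and $\Gamma=\operatorname{avg}x_ix_i^\top$, so that $\Gamma n=b^2n$.

On a complete graph, the centered Gram matrix is a linear function of the squared distances. The Gram matrices of $x$ and $p$ therefore differ by $O(W)$. For small $W_0$, it follows that $b^2\le CW$, that $\operatorname{avg}\|x_i\|^2\le2$, and that $\Gamma-b^2I\succeq\frac{\lambda_2}2I$ on $n^\perp$.

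System (5) reads
$$\dot r_c=k_1\bar zn,\qquad\dot x_i=k_1\zeta_in+\kappa f_i .$$
Together with (16), this gives the first bound in (6).

*The heading.* Differentiating $\Gamma n=b^2n$, as in [7, Theorem 4.1], gives $\dot n=-(\Gamma-b^2I)^{-1}P\dot\Gamma n$, with the inverse taken on $n^\perp$. By (16) and $\|f_i\|\le CW$,
$$P\dot\Gamma n=k_1\operatorname{avg}(\zeta_iPx_i)+O(W)=k_1\Gamma P\nabla z_c+O(\rho+W).$$
On $n^\perp$ we have $(\Gamma-b^2I)^{-1}\Gamma=I+O(W)$. Since $\|\nabla z_c\|\le Lg$, we obtain $\dot n=-k_1P\nabla z_c+O((\rho+W)g)$. This proves (6).

*The thickness.* Note that
$$\langle f_i,n\rangle=\sum_jw_{ij}(\xi_j-\xi_i)=O(Wb),\qquad\operatorname{avg}(\xi_ix_i)=b^2n .$$
Therefore
$$\tfrac12\tfrac d{dt}b^2=\tfrac12\langle n,\dot\Gamma n\rangle=k_1\operatorname{avg}(\zeta_i\xi_i)+O(Wb^2)=hb^2+O(\rho b+Wb^2).$$
This is the first inequality in (7) where $b>0$. The function $b$ is locally Lipschitz, so $\dot b=0$ almost everywhere on $\{b=0\}$, and the inequality holds there too.

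*The shape.* We first show that
$$\|\nabla V(x)\|\ge cW-Cb. \tag{18}$$
Let $x'=(Px_i)$, so that $\|x-x'\|\le Cb$. For small $W_0$, the configuration $x'$ is near a centered copy of $p$ in $n^\perp$. Let $y$ be the nearest such copy, let $\vartheta=x'-y$, and let $J$ be the Jacobian of $(w_{ij})$ at $y$.

A complete framework that affinely spans $\mathbb R^{d-1}$ is infinitesimally rigid in that space [13]. That is, the kernel of $J$ within $n^\perp$ consists of the infinitesimal rigid motions. The vector $\vartheta$ is orthogonal to these motions, so $\|J\vartheta\|\ge c\|\vartheta\|$. Consequently,
$$\langle\nabla V(x'),\vartheta\rangle=\tfrac12\|J\vartheta\|^2+O(\|\vartheta\|^3)\ge c\|\vartheta\|^2 .$$
Thus $\|\nabla V(x')\|\ge c\|\vartheta\|\ge cW(x')$. Since $\nabla V$ and $W$ are Lipschitz on bounded sets, (18) follows.

Inequality (18) implies $\|\nabla V\|^2\ge c^2W^2-2cCWb$. Using also $|\zeta_i|\le Cg$ and $\langle f_i,n\rangle=O(Wb)$, we find
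$$2W\dot W=-\kappa\|\nabla V\|^2-k_1\sum_i\zeta_i\langle f_i,n\rangle\le-cW^2+CgWb .$$
Dividing by $2W$, and treating the set $\{W=0\}$ as above, gives the second inequality in (7). ■

## REFERENCES

[1] E. Michael, C. Manzie, T. A. Wood, D. Zelazo, and I. Shames. Gradient free cooperative seeking of a moving source. arXiv:2201.00446, 2022.

[2] A. Acuaviva, J. Bautista, W. Yao, J. Jimenez, and H. Garcia de Marina. Resilient source seeking with robot swarms. arXiv:2309.02937, 2023.

[3] W. Wu, I. D. Couzin, and F. Zhang. Bio-inspired source seeking with no explicit gradient estimation. *IFAC Proceedings Volumes*, 45(26), 2012.

[4] S. Al-Abri, W. Wu, and F. Zhang. A gradient-free three-dimensional source seeking strategy with robustness analysis. *IEEE Transactions on Automatic Control*, 64(8):3439–3446, 2019.

[5] S. Al-Abri, T. X. Lin, M. Tao, and F. Zhang. A derivative-free optimization method with application to functions with exploding and vanishing gradients. *IEEE Control Systems Letters*, 5(2):587–592, 2021.

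[6] S. Al-Abri and F. Zhang. A distributed active perception strategy for source seeking and level curve tracking. *IEEE Transactions on Automatic Control*, 67(5):2459–2465, 2022.

[7] S. Al-Abri, T. X. Lin, R. S. Nelson, and F. Zhang. A derivative-free distributed optimization algorithm with applications in multi-agent target tracking. In *American Control Conference*, 2021.

[8] W. H. Reinhardt and M. Z. Miskin. Artificial spacetimes for reactive control of resource-limited robots. arXiv:2503.13355, 2025.

[9] C. Eckart. Some studies concerning rotating axes and polyatomic molecules. *Physical Review*, 47:552–558, 1935.

[10] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 19(4):1587–1628, 1991.

[11] I. Necoara, Yu. Nesterov, and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Mathematical Programming*, 175:69–107, 2019.

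[12] S. Łojasiewicz. *Ensembles semi-analytiques*. IHES notes, 1965.

[13] L. Asimow and B. Roth. The rigidity of graphs, II. *Journal of Mathematical Analysis and Applications*, 68(1):171–190, 1979.
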